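# Truncated Emphatic Expected SARSA Can Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated Emphatic Expected SARSA (Zhang and Whiteson, 2022) is an off-policy control algorithm built to have a globally stable expected update. With learning rates $\{\alpha_t\}$, it is known to converge with probability at least $1-C\sum_t\alpha_t^2$, and almost sure convergence was left open. We show that almost sure convergence is false. The counterexample has one state, three actions, two features, and zero rewards, and it satisfies every assumption of the convergence theorem. Its iterates diverge with positive probability at every softmax temperature and every truncation length. With a greedy target policy and small learning rates, they diverge almost surely. We then determine how far the guarantee can be improved. The failure probability is at most $\sum_t(C\alpha_t)^{c/\alpha_t}$, and for $\alpha_t=(t+t_0)^{-\zeta}$ with $\zeta\in(1/2,1)$ this is tight up to the constant in the exponent. A schedule gives almost sure convergence on all problems if and only if $\liminf_t(\alpha_0+\dots+\alpha_{t-1})/\ln t=0$.

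## 1. Introduction

*Off-policy* Reinforcement Learning (RL) can be unstable when values are both approximated and bootstrapped. In the classical examples (Baird, 1995; Tsitsiklis and Van Roy, 1996), the cause is an unstable expected update. Emphatic Temporal Difference (TD) methods (Sutton et al., 2016) repair the expected update by weighting each sample with a *followon trace*. For prediction, this repair yields almost sure convergence (Yu, 2015).

Zhang and Whiteson (2022) carry the idea over to control. They truncate the trace to a window of length $n$ and obtain Truncated Emphatic Expected SARSA, in which both policies may depend on the current weights. Under their assumptions, the associated Ordinary Differential Equation (ODE) is globally exponentially stable. Their convergence theorem nevertheless allows a failure probability of $C\sum_t\alpha_t^2$. This leaves two open problems.

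1. Can the algorithm actually fail? Footnote 2 of their paper suggests that almost sure convergence might be provable.
2. If it can fail, how likely is failure, and which learning rates rule it out?

In this paper, we resolve both. First, we give a one-state problem that satisfies all their assumptions and on which the algorithm diverges (Theorem 2). The same problem defeats the unprojected variant used in their experiments. Second, we replace $\sum_t\alpha_t^2$ by a superexponentially small bound and match it from below (Theorems 6 and 7). Third, we characterize the learning rates that give almost sure convergence on all problems (Theorem 8). Rates of order $1/(t\ln t)$ qualify, but no constant multiple of $1/t$ does.

## 2. Background

We write $\|\cdot\|$ for the Euclidean norm and $z^+\doteq\max\{z,0\}$. We consider a finite Markov Decision Process (MDP) with transition kernel $p$, reward $r$, and discount factor $\gamma<1$. The features $x(s,a)\in\mathbb R^K$ are the rows of a matrix $X$, and $i(s,a)>0$ is the interest. A weight vector $w$ determines a target policy $\pi_w$, a behavior policy $\mu_w$, and a ratio $\rho_w(s,a)\doteq\pi_w(a|s)/\mu_w(a|s)$.

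### 2.1 The Algorithm

Actions are drawn as $A_0\sim\mu_{w_0}(\cdot|S_0)$ and $A_{t+1}\sim\mu_{w_t}(\cdot|S_{t+1})$. The weights follow

$$
\begin{aligned}
w_{t+1}&\doteq w_t+\alpha_tF_t\,\delta_t\,x(S_t,A_t),\\
\delta_t&\doteq r(S_t,A_t)+\gamma\sum_a\pi_{w_t}(a|S_{t+1})x(S_{t+1},a)^\top w_t-x(S_t,A_t)^\top w_t,
\end{aligned}
\tag{1}
$$

where the truncated trace is

$$
F_t\doteq\sum_{j=(t-n)^+}^{t}G_{j,t},\qquad G_{j,t}\doteq\gamma^{t-j}\,i(S_j,A_j)\prod_{k=j+1}^{t}\rho_{w_t}(S_k,A_k).\tag{2}
$$

This is Algorithm 3 of Zhang and Whiteson (2022). We say that it uses *recomputed* ratios, and we mean this version unless stated otherwise. Replacing $\rho_{w_t}$ by $\rho_{w_k}$ in (2) gives *stored* ratios. That version is their Algorithm 4 with an infinite projection radius, which is the algorithm in their control experiments.

### 2.2 The Known Guarantee

Let $\Lambda_M$ and $\Lambda_\Pi$ be the closures of $\{\mu_w\}$ and $\{\pi_w\}$.

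**Assumption 2.1.** *$X$ has full column rank, and $\pi_w$ and $\mu_w$ are Lipschitz in $w$. Every $\mu\in\Lambda_M$ is strictly positive and induces an ergodic chain.*

Let $P_\pi$ be the state-action transition matrix of $\pi$. Let $D_\mu$ be the diagonal matrix of the invariant state-action distribution of $\mu$. With $w$ frozen, the expected update is $h(w)\doteq A_ww+b_w$, where

$$
A_w\doteq X^\top \mathrm{diag}(f_w)(\gamma P_{\pi_w}-I)X,\quad b_w\doteq X^\top \mathrm{diag}(f_w)\,r,\quad f_w\doteq\sum_{l=0}^n\gamma^l(P_{\pi_w}^\top)^lD_{\mu_w}i .
$$

Zhang and Whiteson (2022, Lemma 8 and Section 6) give an explicit finite $n_*$, determined by $\gamma,p,i,\Lambda_M,\Lambda_\Pi$, with the following property. For $n>n_*$, the zeros of $h$ form a nonempty bounded set, and

$$
\lambda_0\doteq\inf_w\min_{\|y\|=1}(-y^\top A_wy)>0 .
$$

**Assumption 2.2.** *$n>n_*$.*

Let $R$ bound the norms of the zeros of $h$, and let $L_A,L_b$ be Lipschitz constants of $A_w,b_w$. Zhang and Whiteson write these as $C_1L_\mu+C_2L_\pi$ and $C_3L_\mu+C_4L_\pi$.

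**Assumption 2.3.** *$\lambda\doteq\lambda_0-L_AR-L_b>0$.*

A *problem* consists of the MDP, features, interest, policies, and $n$. It is *admissible* if Assumptions 2.1–2.3 hold. For a zero $w_*$ of $h$, we have $h(w)=A_w(w-w_*)+(A_w-A_{w_*})w_*+b_w-b_{w_*}$. An admissible problem therefore satisfies

$$
\langle w-w_*,h(w)\rangle\le-\lambda\|w-w_*\|^2\quad\text{for all }w,\tag{3}
$$

and $w_*$ is unique. The next assumption is in force throughout.

**Assumption 2.4.** *The learning rates are deterministic, positive, and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.*

We write $T_t\doteq\sum_{k<t}\alpha_k$. Theorem 10 of Zhang and Whiteson (2022) states that, for an admissible problem and $w_0$ in a compact set $\mathcal W$,

$$
\Pr(w_t\not\to w_*)\le C_{\mathcal W}\sum_{t}\alpha_t^2 .\tag{4}
$$

## 3. Open Problems in Emphatic Control

Several facts suggest that the left side of (4) is zero. The ODE has the global quadratic Lyapunov function given by (3). The trace is bounded, the noise is a finite ergodic chain, and the increment in (1) grows only linearly in $w$.

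The difficulty is that one update changes the policies by an amount that can be of order $\alpha_t\|w_t\|$. The function $h$ describes the algorithm only if the policies are nearly constant over the window of the trace. A small Lipschitz constant does not ensure this when $\|w_t\|$ is much larger than $1/\alpha_t$. The first open problem thus asks whether the iterates can stay beyond that radius forever. The second asks how hard it is to get there.

## 4. Divergence: A One-State Counterexample

The MDP has one state, three actions $\{0,1,2\}$, zero rewards, and unit interest. The features are

$$
x(1)=(1,0)^\top,\qquad x(2)=(0,1)^\top,\qquad x(0)=(\tfrac14,\tfrac14)^\top .
$$

The target policy is $\pi_w(a)\propto\exp(x(a)^\top w/\tau)$. For $\tau=0$, it is the greedy policy with ties broken by a fixed order. We consider three settings.

| Setting | Ratios | Behavior policy | Temperature | Discount factor |
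|---|---|---|---|---|
| (a) | recomputed | uniform | $\tau>0$ | $\gamma\ge1-10^{-7}$ |
| (b) | recomputed | uniform | $\tau=0$ | $\gamma\ge0.99$ |
| (c) | stored | $\mu_w=\frac12\pi_w+\frac16$ | $\tau\ge0$ | $\gamma\ge0.999$ |

Setting (a) is the one covered by (4).

**Lemma 1.** *For every $\tau>0$ and $n>n_*$, this problem is admissible with $w_*=0$, and $n_*$ does not depend on $\tau$. The same holds after multiplying the features by any positive constant. For the unscaled features and every $\tau\ge0$, if $\gamma^{n+1}\le1/12$, then $\langle w,h(w)\rangle\le-\|w\|^2/24$.*

Section B.1 gives the proof. Let $Q\doteq(0,\infty)^2$, let $m_t$ be the smaller coordinate of $w_t$, and define

$$
\theta_u\doteq\inf_{t\ge u}\alpha_te^{(T_t-T_u)/500},\qquad \mathcal D\doteq\Big\{\liminf_{t\to\infty}m_te^{-T_t/500}>0\Big\}.
$$

On the event $\mathcal D$, both weights tend to infinity. The condition $\theta_0>0$ holds, for example, whenever $\alpha_t$ is of order $t^{-\zeta}$ with $\zeta\in(1/2,1)$.

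**Theorem 2.** *Consider any of the three settings, any $n\ge0$, and any $w_0\in Q$. There are constants $\bar\alpha,c,C>0$, depending only on $n$ and $\gamma$, such that the following hold.*

1. *If $\tau>0$ and $\theta_0>0$, then $\Pr(\mathcal D)>0$.*
2. *If in addition $\alpha_0\le\bar\alpha$, then $\Pr(\mathcal D)\ge1-\big(C\tau/(\theta_0m_0)\big)^{c/\alpha_0}$.*
3. *If $\tau=0$ and $\alpha_0\le\bar\alpha$, then $\Pr(\mathcal D)=1$.*

Section B.5 gives the proof. Together with Lemma 1, Theorem 2 shows that (4) cannot be strengthened to almost sure convergence. A longer trace does not help. Neither does a higher temperature, which makes the Lipschitz constant arbitrarily small.

We now describe the mechanism. Let $\varepsilon\doteq1-\gamma$. Action 0 raises both weights at a relative rate of order one. Each unit of trace on the leading action lowers its weight at a relative rate of about $\varepsilon$. If the policy is frozen, the leader receives an expected trace of about $1/\varepsilon$, and the downward force wins.

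The *smaller* weight, however, falls only in an update that leaves the updated action in second place. Once $\alpha_tm_t\gg\tau/\varepsilon$, the target policy abandons that action almost at once. Recomputing its ratio then erases the trace that had built up behind it. With stored ratios, the trace instead shrinks in expectation at each change of leader, because $A_t$ was drawn from $\mu_{w_{t-1}}$ while its ratio uses $\mu_{w_t}$. In both cases, a unit of interest lowers $m_t$ far fewer than $1/\varepsilon$ times.

To make this precise, fix

$$
\Phi\doteq3^{n+1},\qquad\bar\alpha\doteq\frac1{4(n+1)\Phi},\qquad\eta\doteq\frac1{120\Phi},\qquad B\doteq\frac{4\ln(1/\eta)}{\varepsilon}.
$$

All ratios are at most 3, so $1\le F_t\le\Phi$. Call a time $t$ *fast* if $w_t\in Q$, $\alpha_t\le\bar\alpha$, and $\alpha_tm_t\ge B\tau$. Define the *loss*

$$
\ell_t\doteq\frac{(m_t-m_{t+1})^+}{1.1\,\varepsilon\alpha_tm_t}.
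$$

**Lemma 3.** *If $w_t\in Q$ and $\alpha_t\le\bar\alpha$, then $w_{t+1}\in Q$ and $m_{t+1}\ge(1-\bar\alpha\Phi)m_t$. If $t$ is fast, the following also hold.*

1. *$\ell_t\le F_t$. If $\ell_t>0$, then $A_t\in\{1,2\}$ and $A_t$ indexes the strictly smaller coordinate of $w_{t+1}$.*
2. *$\ln(m_{t+1}/m_t)\ge\alpha_t\big(0.12\cdot\mathbb 1\{A_t=0\}-1.2\,\varepsilon\ell_t\big)$.*
3. *$\pi_{w_t}(0)\le\eta$ and $\pi_{w_{t+1}}(0)\le\eta$.*

Section B.2 gives the proof. Call a time $j$ *good* if $w_j\in Q$, $\alpha_j\le\bar\alpha$, and $\alpha_{j+n}m_j\ge2B\tau$. Since $(1-\bar\alpha\Phi)^n\ge1/2$, all of $j,\dots,j+n$ are then fast, whatever actions are taken.

We charge each loss to the terms of the trace. The *charge* to the interest introduced at time $j$ is

$$
\Gamma_j\doteq\sum_{t=j}^{j+n}\min\{\ell_t,G_{j,t}\}.
$$

Let $\mathcal F_t\doteq\sigma(A_0,\dots,A_{t-1})$, so that $w_t$ is $\mathcal F_t$-measurable. The main estimate is that the expected charge is $o(1/\varepsilon)$, uniformly in $n$.

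**Lemma 4.** *If $j$ is good, then $\mathbb E[\Gamma_j\mid\mathcal F_j]$ is at most $10+43/\sqrt\varepsilon$ in setting (a), at most $3$ in setting (b), and at most $11$ in setting (c).*

Section B.3 gives the proof. Setting (a) is the hardest. The weights may land almost exactly on a tie, where the softmax policy supports both actions and recomputation revives old terms of the trace. We show that large losses are geometrically spaced in time, which limits what such revivals can cost.

Lemmas 3 and 4 give $\ln m_t$ a positive drift. The resulting growth keeps later times good.

**Lemma 5.** *There are $c,C>0$, depending only on $n$ and $\gamma$, with the following property. Let $\alpha_u\le\bar\alpha$ and $w_u\in Q$. If $\tau>0$ and $\theta_u>0$, then*

$$
\Pr(\mathcal D\mid\mathcal F_u)\ge1-\Big(\frac{C\tau}{\theta_um_u}\Big)^{c/\alpha_u}.
$$

*If $\tau=0$, then $\Pr(\mathcal D\mid\mathcal F_u)=1$.*

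Section B.4 gives the proof.

## 5. Convergence: The Failure Probability

On every admissible problem, failure requires the iterates to reach a distance of order $1/\alpha_t$. This gives a much smaller bound than (4).

**Theorem 6.** *For every admissible problem, there are $c,C>0$ such that, for all learning rates and all $w_0$,*

$$
\Pr(w_t\not\to w_*)\le\sum_{t=0}^\infty\big(C\alpha_t(1+\|w_0\|)\big)^{c/\alpha_t}.
$$

Section B.6 gives the proof. The counterexample shows that the order of the exponent is correct.

**Theorem 7.** *In setting (a), fix $n>n_*$, $w_0\in Q$, and $\zeta\in(1/2,1)$. Let $\alpha_t=(t+t_0)^{-\zeta}$. As $t_0\to\infty$,*

$$
-\ln\Pr(w_t\not\to w_*)=\Theta\Big(\frac1{\alpha_0}\ln\frac1{\alpha_0}\Big)=\Theta\big(t_0^\zeta\ln t_0\big).
$$

Section B.7 gives the proof. For the same schedules, (4) bounds the failure probability only by $O(t_0^{1-2\zeta})$.

The dependence on $w_0$ also has the right scale. These schedules have $\theta_0=\alpha_0$ for large $t_0$ (Section B.7). Start from $w_0=(z/\alpha_0)(1,1)^\top$ and let $t_0\to\infty$. By Theorem 6, the failure probability tends to 0 for a small constant $z$. By Theorem 2, it tends to 1 for a large constant $z$.

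## 6. Convergence: The Safe Learning Rates

**Theorem 8.** *Fix learning rates satisfying Assumption 2.4. Truncated Emphatic Expected SARSA converges almost surely, on every admissible problem and from every $w_0$, if and only if*

$$
\liminf_{t\to\infty}\frac{\alpha_0+\dots+\alpha_{t-1}}{\ln t}=0.\tag{5}
$$

*If (5) fails, then $\|w_t\|\to\infty$ with positive probability in setting (a), after the features are multiplied by a suitable constant.*

Section B.8 gives the proof. It also shows that, on a fixed admissible problem, $\alpha_t=z/(t+1)$ gives almost sure convergence when $z$ is below a problem-dependent constant.

No schedule that is safe on all problems can guarantee a polynomial rate. Take one state, one action, zero reward, unit interest, and a scalar feature $x\ne0$ with $\alpha_0x^2\le1/2$. Since $F_t(1-\gamma)\le1$, we have $|w_t|\ge|w_0|e^{-2x^2T_t}$. Under (5), this is $t^{-o(1)}|w_0|$ along a subsequence.

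## 7. Related Work

The closest work is Zhang and Whiteson (2022), who derive (4) from Theorem 13 of Benveniste et al. (1990). We know of no earlier resolution of the question in their footnote.

Divergence examples for linear TD methods usually make the expected update unstable. This is true of Baird (1995) and of recent examples by Mehta and Meyn (2026) and Antrobius and Zhang (2026). Our action 0 plays the role of the low-feature state in Tsitsiklis and Van Roy (1996), but here the emphasis does stabilize the expected update. Borkar et al. (2021) give an example with a stable ODE and unbounded second moments. Its noise has an infinite state space, and its iterates converge almost surely.

Meyn (2024) and Liu et al. (2025) prove stability of unprojected linear $Q$-learning with a temperature that grows with $\|w\|$. The Lipschitz constant of the policy then decays like $1/\|w\|$, a condition that Liu et al. trace to Konda (2002). Theorem 2 shows that a small but nondecaying Lipschitz constant is not enough for emphatic control.

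Chattering at greedy boundaries was observed by Gordon (1996). Gopalan and Thoppe (2022) analyze it through differential inclusions, with samples drawn afresh at each step. In setting (b) with large $n$, Lemma 1 makes the corresponding inclusion globally stable, yet the iterates diverge almost surely. The difference is that the trace is correlated with the side of the boundary on which the weights lie.

Exponential bounds on the probability of leaving a basin of attraction are known (Borkar, 2002; Thoppe and Borkar, 2019), including for Markov noise (Karmakar and Bhatnagar, 2021). Theorem 6 belongs to this line and uses the Poisson equation method of Benveniste et al. (1990). It works with a basin of radius $1/\alpha_t$, which is what makes it match the lower bound. Forcing a rare excursion into a region where a discretization is unstable follows an idea of Hutzenthaler et al. (2011). Their coefficients grow superlinearly, whereas ours grow linearly.

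## 8. Conclusion

We showed that Truncated Emphatic Expected SARSA can diverge under the assumptions of its convergence theorem. We also found the order of the log failure probability and the exact set of learning rates that are safe on all problems. These results are consistent with (4) and with the guarantee of Zhang and Whiteson (2022) for the projected algorithm. Our constants are not optimized, and $\bar\alpha$ is exponentially small in $n$. We do not know whether setting (a) already diverges at $\gamma=0.99$.

## Appendix A. Auxiliary Results

### A.1 A Maximal Inequality

**Lemma 9.** *Let $\xi_1,\xi_2,\dots$ be martingale differences with $|\xi_k|\le D$. Let $0<a_k\le\alpha$ be deterministic. For $b,z>0$,*

$$
\Pr\Big(\exists N:\ \sum_{k\le N}a_k(\xi_k-b)\ge z\Big)\le\exp\Big(-\frac{2bz}{D^2\alpha}\Big).
$$

**Proof.** Let $\vartheta\doteq2b/(D^2\alpha)$. By Hoeffding's lemma, the conditional mean of $e^{\vartheta a_k\xi_k}$ is at most $e^{\vartheta^2a_k^2D^2/2}\le e^{\vartheta a_kb}$. Apply Ville's inequality to the supermartingale $\exp\big(\vartheta\sum_{k\le N}a_k(\xi_k-b)\big)$. ∎

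### A.2 Lemma 1 of Willems et al. (1995)

Let $\mathbb K$ be the Krichevsky–Trofimov measure on $\{1,2\}^{\mathbb N}$. It is the mixture of i.i.d. laws whose parameter has the $\mathrm{Beta}(\frac12,\frac12)$ distribution.

**Lemma 10.** *For every $l\ge1$, every word $a_1\dots a_l\in\{1,2\}^l$, and every distribution $q$ on $\{1,2\}$,*

$$
\prod_{k=1}^l q(a_k)\le2\sqrt l\;\mathbb K(a_1\dots a_l).
$$

The bound then also holds for nonnegative $q$ with $q(1)+q(2)\le1$.

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Assumption 2.1 holds because softmax policies are Lipschitz, $\mu_w\ge1/6$, and there is one state. Changing $\tau>0$ or scaling the features only reparameterizes the policies, so it changes neither $\Lambda_M$, $\Lambda_\Pi$, nor $n_*$. Since $b_w=0$, the only zero of $h$ for $n>n_*$ is $0$. Hence $R$ and $L_b$ can be taken arbitrarily small, and Assumption 2.3 holds.

Now drop the subscript $w$. With one state, $f-\gamma P_\pi^\top f=\mu-\gamma^{n+1}\pi$, which is at least $1/12$ entrywise. Using $2y(a)y(a')\le y(a)^2+y(a')^2$,

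$$
y^\top\mathrm{diag}(f)(I-\gamma P_\pi)y\ge\frac12\sum_ay(a)^2\big[(2-\gamma)f-\gamma P_\pi^\top f\big](a)\ge\frac{\|y\|^2}{24}.
$$

Take $y=Xw$ and use $\|Xw\|\ge\|w\|$. ∎

### B.2 Proof of Lemma 3

Let $M_t$ be the larger coordinate of $w_t\in Q$, and let $v_t\doteq\sum_a\pi_{w_t}(a)x(a)^\top w_t$. We have $x(0)^\top w_t\le M_t/2$. An action whose value is $g$ below the maximum contributes at most $ge^{-g/\tau}\le\tau/e$ to $M_t-v_t$. Also, $v_t$ is at least the unweighted mean of the three values. Hence, for all $\tau\ge0$,

$$
M_t-\tau\le v_t\le M_t,\qquad v_t\ge\tfrac5{12}(M_t+m_t).\tag{6}
$$

If $A_t=0$, both coordinates increase by $\alpha_tF_t\delta_t/4$. By (6), $\delta_t\ge(\frac{5\gamma}{12}-\frac14)(M_t+m_t)\ge0.325\,m_t$. So, for any learning rate,

$$
A_t=0\ \Longrightarrow\ m_{t+1}\ge(1+0.08\,\alpha_t)m_t.\tag{7}
$$

If $A_t=a\in\{1,2\}$, only coordinate $a$ changes, and

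$$
w_{t+1}(a)=(1-\alpha_tF_t)w_t(a)+\alpha_tF_t\gamma v_t.\tag{8}
$$

Since $\alpha_tF_t\le\bar\alpha\Phi<1$ and $v_t>0$, the first claim follows.

Let $t$ be fast. Since $B\ge10/\varepsilon$, we have $\tau\le\varepsilon m_t/10$.

For $A_t=a\in\{1,2\}$, (6) and (8) give $w_{t+1}(a)\ge m_t(1-1.1\,\varepsilon\alpha_tF_t)$, so $\ell_t\le F_t$. If $\ell_t>0$, the updated coordinate has fallen below $m_t$ while the other has not moved. For $A_t=0$, we have $\ell_t=0$. This proves item 1.

For $A_t\ne0$, we have $\ln(m_{t+1}/m_t)\ge\ln(1-1.1\,\varepsilon\alpha_t\ell_t)\ge-1.2\,\varepsilon\alpha_t\ell_t$, because $1.1\,\varepsilon\alpha_t\ell_t\le1/12$. For $A_t=0$, (6) gives $\delta_t\ge(\gamma-\frac12)M_t-\tau\ge0.489\,m_t$. Then $\ln(m_{t+1}/m_t)\ge\ln(1+0.122\,\alpha_t)\ge0.12\,\alpha_t$, because $\alpha_t\le1/12$. This proves item 2.

For $\tau>0$ and $k\in\{t,t+1\}$, we have $M_k\ge B\tau/2$, so $\pi_{w_k}(0)\le e^{-M_k/(2\tau)}\le e^{-B/4}\le\eta$. For $\tau=0$, action 0 is never greedy on $Q$. This proves item 3. ∎

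### B.3 Proof of Lemma 4

Write $p_t\doteq\pi_{w_t}$. The times $j,\dots,j+n$ are fast. The term $t=j$ of $\Gamma_j$ is at most $G_{j,j}=1$. We bound the remaining terms conditionally on $\mathcal F_{j+1}$. Under this conditioning, $\ell_{j+l}$ and $G_{j,j+l}$ are functions of the word $A_{j+1}\dots A_{j+l}$.

**Setting (b).** The term $G_{j,j+l}$ vanishes unless the word is constant and its letter $a\in\{1,2\}$ is greedy for $w_{j+l}$. Such a word has probability $3^{-l}$, and $G_{j,j+l}\le3^l$.

Follow the continuation $a,a,\dots$. After its first positive loss, coordinate $a$ is strictly the smaller one. By (8), it stays so, and $a$ is never greedy again. Each of the two letters therefore contributes for at most one $l$, and contributes at most 1. The total is at most 3.

**Setting (a).** Words containing a 0 have $G_{j,j+l}\le3^l\eta$ by Lemma 3, so together they contribute at most $\Phi\eta\le1$.

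Call a word in $\{1,2\}^l$ *heavy* if $\ell_{j+l}>3^{l/4}$. The other words in $\{1,2\}^l$ contribute at most $\sum_{l\ge1}(2\cdot3^{-3/4})^l\le8$.

*Claim. If a word in $\{1,2\}^n$ has heavy prefixes of lengths $l<l'$, then $l'-l\ge l'/12$.*

Suppose not, and let $d\doteq l'-l$. Then $l\ge11d+1\ge4d+8$, so $Y\doteq3^{l/4}$ satisfies $3^{d+2}\le Y\le\Phi$. Put $t\doteq j+l$, and assume by symmetry that $A_t=1$. For $k>t$, define

$$
g_k\doteq1-\frac{w_k(1)}{w_k(2)},\qquad y_k\doteq\frac{g_k}{1.1\,\varepsilon\alpha_t}.
$$

Since $w_{t+1}(1)=m_{t+1}$ and $w_{t+1}(2)\ge m_t$, we have $y_{t+1}\ge\ell_t>Y$. We use two facts about times $t<k\le t+d$.

*Fact 1: if $y_k\ge1$, then $p_k(1)\le\eta$ and $F_k\le3^{k-t+1}/2$.* Indeed, $w_k(2)-w_k(1)\ge\varepsilon\alpha_km_k\ge\varepsilon B\tau$, which gives $p_k(1)\le\eta$. Each term $G_{j',k}$ with $j'<t$ contains the recomputed ratio of $A_t=1$, so these terms sum to at most $\Phi\eta\le1/2$. The other terms sum to at most $(3^{k-t+1}-1)/2$.

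*Fact 2: if $F_k\le z\le\min\{y_k,\Phi\}$, then $y_{k+1}\ge z-F_k$.* If $A_k=1$, then (8) gives $g_{k+1}\ge(1-\alpha_kF_k)g_k$, and we use $\alpha_kz\le1$. If $A_k=2$, then (6) and (8) give $w_{k+1}(2)\ge(1-\beta)w_k(2)$ with $\beta\doteq1.1\,\varepsilon\alpha_tF_k\le g_k$. Hence $g_{k+1}\ge(g_k-\beta)/(1-\beta)\ge g_k-\beta$.

The bounds on $F_k$ in Fact 1 sum to at most $3^{d+2}/4\le Y/4$. By induction on $k$,

$$
y_k\ge Y-\sum_{t<k'<k}F_{k'}\ge\tfrac34Y\qquad(t<k\le t+d+1).
$$

So coordinate 1 is the smaller one at time $t+d+1$. By Lemma 3, the positive loss at time $t+d$ forces $A_{t+d}=1$. But $p_{t+d}(1)\le\eta$, so $\ell_{t+d}\le F_{t+d}\le1+\Phi\eta<3^{l'/4}$. This contradiction proves the claim.

By Lemma 10, a heavy word $a_1\dots a_l$ contributes at most

$$
3^{-l}G_{j,j+l}=\gamma^l\prod_{k=1}^lp_{j+l}(a_k)\le2\sqrt l\,\gamma^l\,\mathbb K(a_1\dots a_l).
$$

All heavy words together therefore contribute at most the $\mathbb K$-expectation of $\sum_k2\sqrt{l_k}\,\gamma^{l_k}$, where $l_1<l_2<\dots\le n$ are the lengths of the heavy prefixes. With $l_0\doteq0$, the claim gives $l_k\le12(l_k-l_{k-1})$. So, for every word,

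$$
\sum_k2\sqrt{l_k}\,\gamma^{l_k}\le24\sum_k(l_k-l_{k-1})\frac{e^{-\varepsilon l_k}}{\sqrt{l_k}}\le24\int_0^\infty\frac{e^{-\varepsilon z}}{\sqrt z}\,dz\le\frac{43}{\sqrt\varepsilon}.
$$

The total is at most $1+1+8+43/\sqrt\varepsilon$.

**Setting (c).** The stored ratio is $\rho_t=6p_t(A_t)/(3p_t(A_t)+1)$, so $\rho_t\le\min\{3/2,\,6p_t(A_t)\}$. For $a\in\{1,2\}$, let $a'$ be the other element. Say that $t$ is *decided for* $a$ if $p_t(a)\ge1-2\eta$. Say that $t$ is *tied* if it is decided for neither.

We first show that, if a fast time $t$ is tied and $A_t=a\in\{1,2\}$, then $t+1$ is decided for $a'$. A tie requires $\tau>0$. Since $p_t(0)\le\eta$, both $p_t(1)$ and $p_t(2)$ exceed $\eta$. Thus $M_t-m_t\le\tau\ln(1/\eta)\le\varepsilon m_t/4$, and $\delta_t\le\gamma M_t-m_t\le-\varepsilon m_t/2$. Coordinate $a$ falls by at least $\varepsilon\alpha_tm_t/2\ge2\tau\ln(1/\eta)$. Hence $p_{t+1}(a)\le\eta$, and $p_{t+1}(0)\le\eta$ by Lemma 3.

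Define the $\mathcal F_t$-measurable potential

$$
U_t\doteq\begin{cases}13.5\,\mu_{w_{t-1}}(a)&\text{if $t$ is decided for $a$},\\ 8&\text{if $t$ is tied}.\end{cases}
$$

Since $\mu_w\le2/3$, we have $0\le U_t\le9$. We claim that, for $j<t\le j+n$,

$$
\mathbb E\big[\rho_t(\mathbb 1\{\ell_t>0\}+U_{t+1})\mid\mathcal F_t\big]\le U_t+120\eta.\tag{9}
$$

Suppose $t$ is decided for $a$. The other actions have $\rho_t\le12\eta$ and contribute at most $120\eta$. If $A_t=a$, then $\mathbb 1\{\ell_t>0\}+U_{t+1}\le9$ in each of three cases:

- If $t+1$ is decided for $a$, then $\ell_t=0$ by Lemma 3.
- If $t+1$ is tied, then $U_{t+1}=8$.
- If $t+1$ is decided for $a'$, then $U_{t+1}\le13.5(\frac16+\eta)<8$.

So action $a$ contributes at most $\mu_{w_{t-1}}(a)\cdot\frac32\cdot9=U_t$.

Suppose $t$ is tied. Action 0 contributes at most $60\eta$. If $A_t=a\in\{1,2\}$ and $z\doteq p_t(a)$, then $t+1$ is decided for $a'$ and $\mu_{w_t}(a')\le(4-3z)/6$. Therefore

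$$
\rho_t(1+U_{t+1})\le\frac32+13.5\,\frac{z(4-3z)}{3z+1}\le\frac32+13.5\cdot\frac35=9.6,
$$

where we used $15z^2-11z+3>0$. Actions 1 and 2 have total probability at most $5/6$, so they contribute at most $8=U_t$. This proves (9).

Let $\Pi_t\doteq\prod_{k=j+1}^t\rho_k$, so that $G_{j,t}\le\Pi_t\le3^{t-j}$. Multiplying (9) by $\Pi_{t-1}$ and telescoping gives

$$
\mathbb E\Big[\sum_{t=j+1}^{j+n}\Pi_t\mathbb 1\{\ell_t>0\}\,\Big|\,\mathcal F_{j+1}\Big]\le U_{j+1}+120\eta\Phi\le10 .
$$

The total is at most 11. ∎

### B.4 Proof of Lemma 5

By Lemma 3, $w_t\in Q$ for all $t\ge u$. For $j\ge u$, let

$$
Y_j\doteq\begin{cases}0.12\cdot\mathbb 1\{A_j=0\}-1.2\,\varepsilon\Gamma_j&\text{if $j$ is good},\\ 2/500&\text{otherwise}.\end{cases}
$$

For good $j$, Lemma 4 bounds $\mathbb E[Y_j\mid\mathcal F_j]$ from below by

$$
0.04-1.2(10\varepsilon+43\sqrt\varepsilon),\qquad0.04-3.6\,\varepsilon,\qquad0.02-13.2\,\varepsilon
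$$

in settings (a), (b), and (c), respectively. Each is at least $2/500$.

Let $\xi_j\doteq\mathbb E[Y_j\mid\mathcal F_j]-Y_j$. It is $\mathcal F_{j+n+1}$-measurable, and $|\xi_j|\le2\Phi$. Along each residue class modulo $n+1$, the $\xi_j$ are martingale differences. For $z>0$, apply Lemma 9 to each class with $b=1/500$ and threshold $z/(n+1)$. With $c\doteq1/(1000(n+1)\Phi^2)$, the following has conditional probability at least $1-(n+1)e^{-cz/\alpha_u}$:

$$
\sum_{j=u}^{t-1}\alpha_jY_j\ge\frac{T_t-T_u}{500}-z\quad\text{for all }t\ge u.\tag{10}
$$

Assume (10), and suppose that all times in $[u,t)$ are good. For $u+n\le k<t$, the bound $\ell_k\le F_k$ and the monotonicity of the learning rates give

$$
\alpha_k\ell_k\le\sum_{j=k-n}^k\alpha_j\min\{\ell_k,G_{j,k}\}.
$$

The terms $1.2\,\varepsilon\alpha_k\ell_k$ with $u\le k<\min\{u+n,t\}$ sum to at most $1.2\,\varepsilon n\bar\alpha\Phi\le1$. Summing item 2 of Lemma 3 therefore yields

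$$
\ln\frac{m_t}{m_u}\ge\sum_{j=u}^{t-1}\alpha_jY_j-1\ge\frac{T_t-T_u}{500}-z-1.\tag{11}
$$

If $\tau=0$, every time $t\ge u$ is good, so (11) implies $\mathcal D$. Letting $z\to\infty$ finishes this case.

If $\tau>0$, take $z\doteq\ln\big(\theta_um_u/(2B\tau)\big)-2$ and $C\doteq2Be^2(n+1)^{1/c}$. The asserted bound is vacuous unless $z>0$. By (11) and $T_{t+n}-T_t\le1$,

$$
\alpha_{t+n}m_t\ge\theta_um_ue^{-z-2}=2B\tau .
$$

So $t$ is good as well. By induction, (11) holds for all $t\ge u$, and $\mathcal D$ occurs. Finally, $(n+1)e^{-cz/\alpha_u}\le\big(C\tau/(\theta_um_u)\big)^{c/\alpha_u}$ because $\alpha_u\le1$. ∎

### B.5 Proof of Theorem 2

Items 2 and 3 are Lemma 5 with $u=0$.

For item 1, consider the event $A_0=\dots=A_{u-1}=0$, which has probability at least $6^{-u}$. For $\alpha\le1$, we have $\ln(1+0.08\alpha)\ge\alpha/20$. So on this event (7) gives $w_u\in Q$ and

$$
m_u\ge c'm_0e^{T_u/20},\tag{12}
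$$

where $c'>0$ does not depend on $u$, and $c'=1$ if $\alpha_0\le1$. Since $\theta_u\ge\theta_0e^{-T_u/500}$, the resulting lower bound on $\theta_um_u$ tends to infinity. For large $u$, Lemma 5 then gives $\Pr(\mathcal D)\ge6^{-u}/2$. ∎

### B.6 Proof of Theorem 6

The constants $D_1,D_2,\dots$ depend only on the problem. Let $e_t\doteq w_t-w_*$ and $N_t\doteq(1+\|e_t\|^2)^{1/2}$. By compactness of $\Lambda_M$, the behavior probabilities are bounded away from zero. The ratios are thus bounded and Lipschitz in $w$. In particular, for all $t\ge0$,

$$
\|w_{t+1}-w_t\|\le D_1\alpha_tN_t,\qquad N_{t+1}\le(1+D_1\alpha_t)N_t.\tag{13}
$$

**Step 1: a drift inequality.** For $t\ge n$, let $O_t\doteq(S_{t-n},A_{t-n},\dots,S_t,A_t,S_{t+1})$, and let $\mathcal G_t$ be generated by the history up to $S_{t+1}$. Given $\mathcal G_t$, the next window has law $P_{w_t}(O_t,\cdot)$. The matrix $P_w$ acts on the finite set of windows consistent with $p$ and is linear in $\mu_w$. It is irreducible for every policy in $\Lambda_M$.

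The update is $w_{t+1}=w_t+\alpha_tH(w_t,O_t)$, where $H(w,o)=\tilde A(w,o)(w-w_*)+\tilde b(w,o)$ and $\tilde A,\tilde b$ are bounded and Lipschitz in $w$. The stationary mean of $H(w,\cdot)$ under $P_w$ is $h(w)$ (Zhang and Whiteson, 2022, proof of Theorem 10). The function

$$
g_w(o)\doteq\frac{\langle w-w_*,H(w,o)\rangle}{1+\|w-w_*\|^2}
$$

is therefore bounded and Lipschitz in $w$. By (3), its stationary mean satisfies $\bar g_{w_t}\le-\lambda(1-N_t^{-2})$.

Fix a probability vector $q$ on windows. The matrix $I-P+\mathbf 1q^\top$ is invertible for every irreducible $P$. By compactness and the resolvent identity, $\nu_w\doteq(I-P_w+\mathbf 1q^\top)^{-1}g_w$ is bounded and Lipschitz in $w$. It solves the Poisson equation $\nu_w-P_w\nu_w=g_w-\bar g_w$. After adding a fixed constant, we may assume $0\le\nu_w\le D_2$. Define

$$
Z_t\doteq\ln N_t+\alpha_t\nu_{w_t}(O_t),\qquad\xi_{t+1}\doteq\nu_{w_t}(O_{t+1})-(P_{w_t}\nu_{w_t})(O_t).
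$$

The $\xi_{t+1}$ are martingale differences bounded by $D_2$. Concavity of the logarithm gives $\ln N_{t+1}\le\ln N_t+\alpha_tg_{w_t}(O_t)+D_1^2\alpha_t^2/2$. Combining this with $\alpha_{t+1}\le\alpha_t$, the Poisson equation, the Lipschitz continuity of $\nu_w$, and (13), we obtain

$$
Z_{t+1}-Z_t\le-\lambda\alpha_t(1-N_t^{-2})+\alpha_t\xi_{t+1}+D_3\alpha_t^2N_t.\tag{14}
$$

Fix $u\ge n$ with $\alpha_u\le1$. Let $\kappa\doteq\lambda/(4D_3)$, and let $\sigma$ be the first $t\ge u$ with $\alpha_tN_t>\kappa$.

**Step 2: convergence on $\{\sigma=\infty\}$.** If $N_t<2$, the last term of (14) is at most $2D_3\alpha_t^2$. If $N_t\ge2$, it is at most $\lambda\alpha_t/4\le\lambda\alpha_t(1-N_t^{-2})/3$. Hence

$$
Z_{t+1}-Z_t\le-\tfrac23\lambda\alpha_t(1-N_t^{-2})+\alpha_t\xi_{t+1}+2D_3\alpha_t^2 .
$$

The series $\sum_t(\alpha_t\xi_{t+1}+2D_3\alpha_t^2)$ converges almost surely, and $Z_t\ge0$. So $Z_t$ converges and $\sum_t\alpha_t(1-N_t^{-2})<\infty$. Thus $N_t$ converges, and its limit is 1 because $\sum_t\alpha_t=\infty$.

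**Step 3: the probability of $\{\sigma<\infty\}$.** Let $D_4\doteq2(1+D_1)e^{D_2}/\kappa$ and $c\doteq\lambda/D_2^2$. We show that

$$
\Pr(w_t\not\to w_*\mid\mathcal G_u)\le\sum_{k\ge u}(D_4\alpha_kN_u)^{c/\alpha_k}.\tag{15}
$$

We may assume $D_4\alpha_uN_u<1$. On $\{\sigma<\infty\}$, let $k$ be the smallest index in $[u,\sigma]$ such that $N_t\ge2$ for all $k\le t<\sigma$. Either $k=u$ or $N_{k-1}<2$, so $N_k\le2(1+D_1)N_u$. For $k\le t<\sigma$, (14) gives $Z_{t+1}-Z_t\le\alpha_t(\xi_{t+1}-\lambda/2)$. Since $N_\sigma>\kappa/\alpha_\sigma\ge\kappa/\alpha_k$,

$$
\sum_{t=k}^{\sigma-1}\alpha_t(\xi_{t+1}-\lambda/2)\ge Z_\sigma-Z_k\ge-\ln(D_4\alpha_kN_u)>0 .
$$

For each fixed $k$, Lemma 9 bounds the probability that a partial sum starting at $k$ reaches this level by $(D_4\alpha_kN_u)^{c/\alpha_k}$. A union bound and Step 2 prove (15).

Take $C\ge1$, so that the theorem is trivial unless $\alpha_0\le1$. In that case (13) gives $N_n\le(1+D_1)^n(1+\|w_*\|)(1+\|w_0\|)$. Apply (15) with $u=n$. ∎

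### B.7 Proof of Theorem 7

For large $t_0$, each summand in Theorem 6 is at most $\alpha_t^{c/(2\alpha_t)}\le\alpha_0^{c/(4\alpha_0)}\alpha_t^2$, and $\sum_t\alpha_t^2\le1$. So the failure probability is at most $\alpha_0^{c/(4\alpha_0)}$.

For the lower bound, let $t_0^{1-\zeta}\ge500$. Then $\ln(\alpha_t/\alpha_{t+1})\le1/(t+t_0)\le\alpha_t/500$, so $\theta_u=\alpha_u$ for all $u$. Take $u\doteq\lceil80\,t_0^\zeta\ln t_0\rceil$. For large $t_0$, we have $u\le t_0$, so $\alpha_k\ge\alpha_0/2$ for $k\le u$ and $T_u\ge40\ln t_0$.

The first $u$ actions all equal 0 with probability $3^{-u}$. On that event, (12) gives $m_u\ge m_0t_0^2$, and hence $\theta_um_u\ge m_0t_0/2$. By Lemma 5, $\Pr(\mathcal D)\ge3^{-u}/2$ for large $t_0$. ∎

### B.8 Proof of Theorem 8

Suppose (5) holds, and fix an admissible problem. By (13) and $u\alpha_u\le T_u$,

$$
\alpha_uN_u\le N_0\,T_ue^{D_1T_u}/u .
$$

The right side is deterministic and tends to 0 along a subsequence. For large $u$ in this subsequence, (15) gives

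$$
\Pr(w_t\not\to w_*)\le\sum_{k\ge u}e^{-c/\alpha_k}\le\frac2{c^2}\sum_{k\ge u}\alpha_k^2 .
$$

Letting $u\to\infty$ shows that the failure probability is zero. The same argument applies to $\alpha_t=z/(t+1)$ with $z<1/D_1$.

Suppose (5) fails. Then there is $c_0>0$ with $T_t\ge c_0\ln t$ for all large $t$. For such $t$, let $t'\doteq t+\lceil1/\alpha_t\rceil$. By monotonicity of the learning rates,

$$
c_0\ln(1/\alpha_t)\le c_0\ln t'\le T_{t'}\le T_t+1+\alpha_0 .
$$

Hence $\inf_t\alpha_te^{T_t/c_0}>0$.

Take setting (a) with $n>n_*$, and multiply the features by $z\doteq\sqrt{500/c_0}$. This problem is admissible by Lemma 1. The vectors $zw_t$ follow the unscaled algorithm with learning rates $z^2\alpha_t$. Those rates have $\theta_0=z^2\inf_t\alpha_te^{T_t/c_0}>0$. By item 1 of Theorem 2, $\|w_t\|\to\infty$ with positive probability from every $w_0\in Q$. ∎
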